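# A Least-Trace Proof of the LMI Characterization of Maximal Solutions to Coupled Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ait Rami and El Ghaoui proved that the coupled Riccati equations of a mean-square stabilizable jump linear system, with positive semidefinite state weights and positive definite control weights, have a maximal solution. This solution is the unique maximizer of the trace under a linear matrix inequality (LMI). We give a short, self-contained proof. Among the upper bounds of the feasible set whose Riccati residual is negative semidefinite, we take one of least trace, and a single matrix inequality shows that its residual is zero. No iteration, perturbation of the weights, or duality theorem is needed.

## NOTATION

$\mathcal S_n$ is the space of real symmetric $n\times n$ matrices, ordered by $X\ge Y$ when $X-Y$ is positive semidefinite. A matrix symbol without its mode index stands for an $N$-tuple, as in $X=(X_1,\dots,X_N)\in\mathcal S_n^N$. Products, transposes, inverses and inequalities of tuples are taken componentwise, and $\operatorname{Tr}X=\sum_i\operatorname{Tr}X_i$. A linear map is *positive* if it sends every $X\ge0$ to a tuple $\ge0$.

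## I. INTRODUCTION

This note concerns the coupled Riccati equations

$$\mathcal R(X):=A^TX+XA-XBR^{-1}B^TX+Q+\Pi X=0,\qquad (\Pi X)_i=\sum_{j=1}^N\pi_{ij}X_j, \tag{1}$$

in the unknown $X\in\mathcal S_n^N$. The data are $A_i\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times m}$, weights $Q_i\ge0$ and $R_i>0$, and the transition rates $\pi_{ij}$ of a Markov chain $r(t)$ on $\{1,\dots,N\}$. Thus $\pi_{ij}\ge0$ for $i\ne j$, and $\sum_j\pi_{ij}=0$. The equations govern the linear-quadratic control [8] of the jump linear system

$$\dot x(t)=A_{r(t)}x(t)+B_{r(t)}u(t). \tag{2}$$

Ait Rami and El Ghaoui [2, Theorem 3.1] showed that, when (2) is mean-square stabilizable, (1) has a maximal solution and an LMI problem computes it. Their proof uses the Newton iteration of Kleinman [9] and Wonham [13]. For $Q>0$, they show by induction that every iterate gives a stabilizing feedback and that the iterates decrease to a solution. A second limit, with weights $Q+\epsilon I$, handles $Q\ge0$.

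Several other arguments are known for theorems of this type. Damm and Hinrichsen [5] run Newton's method without perturbing $Q$, which requires a finer proof that stability passes from one iterate to the next. Ackermann and Reis [1, Section 4] give a recent, compact version of that argument for a related equation. Another route goes through comparison, global existence and convergence theorems for the Riccati differential equation; see [6]. A third uses strong duality and complementary slackness in semidefinite programming; see [14].

The proof given here needs none of this machinery. Stabilizability is used once, to show that a certain closed set is nonempty. We then take an element of least trace in that set and correct it by an explicit formula. Newton's correction requires a coupled Lyapunov operator to be stable, and proving that stability is the main work in the Newton proofs. Our correction requires only a positive number that is not an eigenvalue of any of $N$ given matrices.

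The ingredients have precedents. The nonemptiness step is the usual initialization of Newton's method, as in [2]. That a least supersolution should be a solution is the idea of Perron's method and of the Knaster–Tarski theorem [11]. Up to a factor of two, our correction is one step of the alternating direction implicit (ADI) method for Lyapunov equations [12]. Related corrections that preserve the sign of a Riccati residual appear in the RADI algorithm [4, Proposition 1], which has a stochastic version [7]. In [4] they approximate a solution whose existence is already known. What we have not found in the literature is inequality (9) below, used to prove existence and maximality together.

Section II gives the hypothesis and two standard facts. Section III states the theorem, and Section IV extends the argument to other equations. The proofs are in the Appendix and use no result from the papers cited.

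## II. PRELIMINARIES

*Definition 2.1:* A gain $K=(K_1,\dots,K_N)$ is *stabilizing* if, under the feedback $u=K_{r(t)}x$, the solution of (2) satisfies $\mathbf E\,x(t)x(t)^T\to0$ for every initial state and mode. System (2) is *mean-square stabilizable* if such a gain exists.

Our hypothesis is that of [2].

**H)** System (2) admits a stabilizing gain.

For a gain $K$ and a tuple $X\in\mathcal S_n^N$, put

$$\mathcal L_KX=(A+BK)^TX+X(A+BK)+\Pi X,$$

$$W_K=Q+K^TRK,\qquad K_X=-R^{-1}B^TX.$$

Expanding gives $\mathcal L_KX+W_K-\mathcal R(X)=(K-K_X)^TR(K-K_X)$. Therefore

$$\mathcal R(X)\le\mathcal L_KX+W_K,\quad\text{with equality if }K=K_X. \tag{3}$$

We need only one consequence of stability. It is standard, and we prove it for completeness.

*Lemma 2.1:* If $K$ is stabilizing, then $\mathcal L_K$ is invertible and $-\mathcal L_K^{-1}$ is positive.

## III. MAIN RESULT

The LMI problem of [2] is

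$$\text{maximize }\operatorname{Tr}X\ \text{ over }X\in\mathcal S_n^N,\quad\text{subject to }\begin{bmatrix}A^TX+XA+Q+\Pi X&XB\\ B^TX&R\end{bmatrix}\ge0. \tag{4}$$

Since $R>0$, a Schur complement shows that its feasible set is

$$\mathcal F=\{X\in\mathcal S_n^N:\mathcal R(X)\ge0\}.$$

Since $Q\ge0$, this set contains $0$.

**Theorem 3.1** (Ait Rami and El Ghaoui [2]): *Let $Q\ge0$ and $R>0$, and assume H). Then:*

1. *Problem (4) has exactly one maximizer $P$.*
2. *$P\ge0$.*
3. *$\mathcal R(P)=0$.*
4. *$P\ge X$ for every $X\in\mathcal S_n^N$ with $\mathcal R(X)\ge0$.*

*Remark:* The gain $K_P$ need not be stabilizing, and (4) need not be strictly feasible. Both properties fail for the scalar one-mode system with $A=Q=0$ and $B=R=1$, where $\mathcal R(X)=-X^2$. Such cases account for the second limit in [2]. The proof below does not have to treat them separately.

## IV. OTHER NONSTANDARD RICCATI EQUATIONS

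The argument also applies to the rational Riccati equations of stochastic control. Results of the following kind are known [3], [5], [10], and this section is not needed for Theorem 3.1.

Let $\Gamma:\mathcal S_n^N\to\mathcal S_{n+m}^N$ be a positive linear map, and let $C\in\mathcal S_{n+m}^N$ be a possibly indefinite weight. Define

$$M(X)=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}=\begin{bmatrix}A^TX+XA&XB\\B^TX&0\end{bmatrix}+\Gamma(X)+C.$$

For this section, set $\mathcal R(X)=M_{11}-M_{12}M_{22}^{-1}M_{21}$ on the domain where $M_{22}(X)>0$, and set

$$\mathcal L_KX=(A+BK)^TX+X(A+BK)+J_K^T\Gamma(X)J_K,\qquad J_K=\begin{bmatrix}I\\K\end{bmatrix}.$$

**Theorem 4.1:** *Suppose that $\mathcal F=\{X:M(X)\ge0,\ M_{22}(X)>0\}$ is nonempty, and that for some $K$ all eigenvalues of $\mathcal L_K$ have negative real part. Then $\mathcal F$ has a greatest element $P$. It satisfies $\mathcal R(P)=0$ and is the unique maximizer of the trace on $\mathcal F$.*

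Two classes of systems give equations of this form.

*Discrete-Time Jump Systems:* For system matrices $\hat A_i,\hat B_i$ and transition probabilities $p_{ij}$, take $A=-\frac12I$, $B=0$ and

$$\Gamma_i(X)=[\hat A_i\ \ \hat B_i]^T\Big(\sum_jp_{ij}X_j\Big)[\hat A_i\ \ \hat B_i].$$

*Jump Systems with Multiplicative Noise:* Suppose that (2) has additional terms $(A_{ik}x+B_{ik}u)\,dw_k$ in mode $i$, where the $w_k$ are independent standard Brownian motions. Absorb $\frac12\pi_{ii}I$ into $A_i$ and take

$$\Gamma_i(X)=\sum_k[A_{ik}\ \ B_{ik}]^TX_i[A_{ik}\ \ B_{ik}]+\operatorname{diag}\Big(\sum_{j\ne i}\pi_{ij}X_j,\ 0\Big).$$

This includes control-dependent noise, which was excluded from the method in [2, Section V] and later treated in [3].

## V. CONCLUSION

Under the hypotheses of Theorem 3.1, the maximal solution of (1) is the tuple of least trace among the upper bounds of $\mathcal F$ with negative semidefinite residual. Stabilizability supplies one such upper bound. The rest of the proof is compactness and the expansion of two squares.

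## APPENDIX

### A. Proof of Lemma 2.1

Start the closed loop at $x(0)=\xi$, $r(0)=i$. Define a linear functional on $\mathcal S_n^N$ by $f_t(Z)=\mathbf E\,x(t)^TZ_{r(t)}x(t)$.

Over $[t,t+h]$ the state moves by $O(h)$. Unless the chain jumps, which has probability $O(h)$, it moves by $h(A+BK)_{r(t)}x(t)+O(h^2)$. The mode passes from $k$ to $j$ with probability $\delta_{kj}+h\pi_{kj}+o(h)$. Conditioning on $(x(t),r(t))$ therefore gives $\frac{d}{dt}f_t(Z)=f_t(\mathcal L_KZ)$. Hence $f_t=f_0\circ e^{t\mathcal L_K}$, that is,

$$\xi^T(e^{t\mathcal L_K}Z)_i\,\xi=\mathbf E\,x(t)^TZ_{r(t)}x(t). \tag{5}$$

By (5), $e^{t\mathcal L_K}$ is positive for $t\ge0$, and it tends to $0$ because $K$ is stabilizing. So all eigenvalues of $\mathcal L_K$ have negative real part, and $-\mathcal L_K^{-1}=\int_0^\infty e^{t\mathcal L_K}dt$ is positive. ∎

### B. Proof of Theorem 3.1

Let

$$\mathcal U=\{Y\in\mathcal S_n^N:\ Y\ge X\text{ for all }X\in\mathcal F,\ \text{ and }\ \mathcal R(Y)\le0\}. \tag{6}$$

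*Step 1: $\mathcal U$ has an element of least trace.* Take a stabilizing gain $K$ and put $Y=-\mathcal L_K^{-1}W_K$. By (3),

$$\mathcal R(X)\le\mathcal L_K(X-Y)\quad\text{for all }X. \tag{7}$$

For $X\in\mathcal F$ this gives $\mathcal L_K(X-Y)\ge0$, so $Y\ge X$ by Lemma 2.1. For $X=Y$ it gives $\mathcal R(Y)\le0$. Thus $Y\in\mathcal U$.

The set $\mathcal U$ is closed, and its elements are positive semidefinite because $0\in\mathcal F$. The sublevel sets of the trace on $\mathcal U$ are therefore compact, so the trace attains its minimum at some $P\in\mathcal U$.

*Step 2: $\mathcal R(P)=0$.* Now take $K=K_P$ and put

$$G_i=A_i+B_iK_i+\tfrac12\pi_{ii}I,\qquad S_i=sI-s^{-1}G_i,$$

with $s>0$ so large that every $S_i$ is invertible. For every $D\ge0$, the cross terms cancel in

$$(\mathcal L_KD)_i+S_i^TD_iS_i=s^2D_i+s^{-2}G_i^TD_iG_i+\sum_{j\ne i}\pi_{ij}D_j\ \ge\ 0. \tag{8}$$

Define

$$P'=P+S^{-T}\mathcal R(P)S^{-1}.$$

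Then $P'\le P$, since $\mathcal R(P)\le0$. For every $X\le P$, we use (3), which is an equality at $P$, and then (8) with $D=P-X$:

$$\begin{aligned}\mathcal R(X)&\le\mathcal R(P)-\mathcal L_K(P-X)\\&\le\mathcal R(P)+S^T(P-X)S\ =\ S^T(P'-X)S.\end{aligned} \tag{9}$$

Each $X\in\mathcal F$ satisfies $X\le P$ and $\mathcal R(X)\ge0$, so (9) gives $P'\ge X$. Taking $X=P'$ in (9) gives $\mathcal R(P')\le0$. Thus $P'\in\mathcal U$. Since $P'\le P$ and $P$ has least trace in $\mathcal U$, we have $P'=P$. This means $\mathcal R(P)=0$.

It follows that $P$ belongs to $\mathcal F$. As $P\in\mathcal U$, it dominates every element of $\mathcal F$, including $0$. This proves assertions 2–4. If $X\in\mathcal F$ and $X\ne P$, then $P-X$ is positive semidefinite and nonzero, so $\operatorname{Tr}X<\operatorname{Tr}P$. This proves assertion 1. ∎

### C. Proof of Theorem 4.1

Put $W_K=J_K^TCJ_K$ and $K_X=-M_{22}(X)^{-1}M_{21}(X)$. On the domain of $\mathcal R$,

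$$\mathcal L_KX+W_K=J_K^TM(X)J_K=\mathcal R(X)+(K-K_X)^TM_{22}(X)(K-K_X),$$

so (3) holds there.

The operator $\mathcal L_K$ is the sum of $X\mapsto(A+BK)^TX+X(A+BK)$ and a positive map. Both generate positive semigroups, so $e^{t\mathcal L_K}$ is positive by the Lie product formula. For the gain in the hypothesis, $-\mathcal L_K^{-1}=\int_0^\infty e^{t\mathcal L_K}dt$ is therefore positive.

Fix $X^0\in\mathcal F$. Since $\Gamma$ is positive, the closed set $\{Y:Y\ge X^0\}$ lies in the domain of $\mathcal R$. Hence (6) defines a closed set that is bounded below by $X^0$.

Now repeat Part B with $X^0$ as the lower bound in place of $0$, with $G=A+BK$, and with $(J_K^T\Gamma(D)J_K)_i\ge0$ in place of the sum in (8). Inequalities (7) and (9) hold as stated for $X$ in the domain of $\mathcal R$. Applied first to $X\in\mathcal F$, they show that $Y\ge X^0$ and $P'\ge X^0$. So $Y$ and $P'$ lie in the domain, and the substitutions $X=Y$ and $X=P'$ are legitimate. The rest is unchanged. ∎
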